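# When State Feedback Suffices for Signal Temporal Logic: The Memory Capacity of Uncertain Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when a bounded signal temporal logic (STL) specification that can be enforced with memory can also be enforced by time-varying state feedback. The system is linear and discrete-time. It is subject to a bounded disturbance along a subspace and to noise of amplitude $\varepsilon$ in every coordinate. The controller with memory is assumed to tolerate input errors of size $\rho$, where $\varepsilon\le\rho\le1$. Firstly, we show that a possibly discontinuous state feedback can store a monitor of the specification in the state of the system. The number of bits that can be stored is an explicit piecewise linear function of $\log(\rho/\varepsilon)$ and of the logarithm of the monitor's branching. It does not depend on the horizon. Secondly, for sufficiently large input sets and branching at least 32, we show that this number is optimal in the worst case over specifications, up to $O(\log\log(\rho/\varepsilon))$ bits.

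**Keywords:** signal temporal logic, uncertain systems, robust satisfiability, state feedback, controller memory

## 1. Introduction

### 1.1 Motivation and Related Work

Signal temporal logic (STL) (Maler and Nickovic, 2004) describes timed requirements on trajectories. Yu et al. (2021) call an STL formula *robustly satisfiable* if some policy $u_k=\nu_k(x_k)$ enforces it against all disturbances. Such a policy sees only the time and the current state. Their online controller, based on a tube-based temporal logic tree (tTLT), uses more: it records which nodes are active and when they were activated. Does this record enlarge the set of specifications that can be enforced?

Memory is the standard tool for temporal tasks. It appears as an automaton (Li et al., 2021), as flags (Venkataraman et al., 2020), as a reward machine (Bozkurt et al., 2026), or as dependence on the history (So et al., 2026). Memoryless synthesis is available for particular objectives, such as reach-and-stay (Li and Liu, 2018). On a continuous state space, however, a formula that refers to the past need not require a controller that remembers it. A small change of the input can leave a record in the state, provided that the disturbance cannot erase it.

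Signalling through the state is an old idea in decentralized control (Witsenhausen, 1968; Sandell and Athans, 1974; Mitter and Sahai, 1999). Di Luna et al. (2017) let oblivious robots store real numbers in their exact relative positions, and Martin et al. (2026) study learning agents that use their environment as memory. The closest quantitative result known to us is that of Chen and Gündüz (2025). They compute the rate at which a controller can communicate through a linear Gaussian system to a receiver that sees the whole trajectory. In our problem the reader sees a single state, the message changes in response to an adversary, and no error is allowed. We are not aware of earlier matching bounds for this problem.

### 1.2 Main Contributions and Organization

We consider $x_{k+1}=Ax_k+Bu_k+Ed_k+\xi_k$ with $B,E\ne0$, $\|d_k\|\le1$ and $\|\xi_k\|\le\varepsilon$. No controllability or stability is assumed. For $a=1,\dots,n$, where $n$ is the state dimension, let

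$$r_a=\operatorname{rank}[E,B,\dots,A^{a-1}E,A^{a-1}B]-\operatorname{rank}[E,B,\dots,A^{a-1}E],$$

and define

$$\kappa=\sum_{a=1}^n r_a,\qquad \Gamma(\Lambda,\lambda)=r_1\Lambda+\sum_{a=2}^{n}\max\{0,\;r_a\Lambda-\lambda\}.\tag{1}$$

The results concern bounded formulas that can be enforced with memory and input margin $\rho$. In (i)–(iii), $0<\varepsilon\le\rho\le1$ and $\Lambda=\log(\rho/\varepsilon)$.

- **(i)** State feedback suffices whenever the formula has a monitor with branching $2^\lambda$ and at most $\Gamma(\Lambda,\lambda)-O(\log(2+\Lambda))$ bits of state (Theorem 4.2).
- **(ii)** For large enough input sets and every integer $\lambda\ge5$, state feedback fails for some formula whose monitor has branching $2^\lambda$ and at most $\Gamma(\Lambda,\lambda)+O(\log(2+\Lambda))$ bits. The formula lies in the fragment of Yu et al. (2021) (Theorem 5.1).
- **(iii)** For large enough input sets, and Boolean combinations of non-nested tasks over a fixed, large enough number of affine predicates, the threshold is $\kappa\Lambda\pm O(\log(2+\Lambda))$ tasks (Corollary 5.1).
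- **(iv)** For $\varepsilon=0$ and large enough input sets, state feedback suffices for all bounded formulas with a positive margin if and only if $\operatorname{im}B\not\subseteq\operatorname{im}E$ (Corollary 5.2).

The proofs use four classical tools: column selection (Luenberger, 1967), modulo precoding (Tomlinson, 1971), random binning (Slepian and Wolf, 1973), and random expanders (Pinsker, 1973).

Section 2 states the problem. Section 3 identifies the coordinates in which data survive. Section 4 constructs the feedback, and Section 5 proves the converse. Section 6 gives examples and Section 7 concludes.

**Notation.** Logarithms are to base two, $\|\cdot\|$ is the maximum norm or its induced norm, and $[D]=\{1,\dots,D\}$. The columns of $B$ and $E$ are $B_i$ and $E_t$, numbered so that $B_1,E_1\neq0$. A *constant* depends only on $(A,B,E)$, and so do the constants implicit in $O(\cdot)$.

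## 2. Preliminaries and Problem Formulation

### 2.1 System dynamics

Consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad w_k\in W=\{Ed+\xi:\ \|d\|\le1,\ \|\xi\|\le\varepsilon\},\tag{2}$$

where $x_k\in\mathbb R^n$, $u_k\in U\subseteq\mathbb R^m$ and $B,E\ne0$. We call $d$ the disturbance and $\xi$ the noise. Let $U_\rho=\{v: v+[-\rho,\rho]^m\subseteq U\}$.

**Definition 2.1** (Yu et al., 2021). A *control policy* is a sequence of arbitrary maps $\nu_k:\mathbb R^n\to U$, applied as $u_k=\nu_k(x_k)$.

### 2.2 Signal temporal logic

Formulas are built from predicates $g_\mu(x)\ge0$ by Boolean connectives and the until operator. A trajectory satisfies $\varphi_1\mathsf U_I\varphi_2$ at time $k$ if $\varphi_2$ holds at some $k'\in k+I$ and $\varphi_1$ holds throughout $[k,k']$. As usual, $\mathsf F_I\varphi=\top\mathsf U_I\varphi$ and $\mathsf G_I\varphi=\neg\mathsf F_I\neg\varphi$. Formulas are evaluated at time zero. All formulas in this paper are *bounded*, meaning that their intervals are finite.

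A *task* is a formula $\mathsf F_I\phi$ or $\mathsf G_I\phi$, where $\phi$ is a Boolean combination of predicates. After negations are pushed inward, every Boolean combination of tasks belongs to the fragment of Yu et al. (2021).

**Definition 2.2** (Yu et al., 2021). A formula is *robustly satisfiable* from $x_0$ if there is a control policy all of whose trajectories from $x_0$ satisfy it.

**Definition 2.3.** Let $\rho>0$. A formula is *$\rho$-satisfiable with memory* from $x_0$ if there are maps $\sigma_k:(\mathbb R^n)^{k+1}\to U_\rho$ such that it holds on every trajectory of (2) from $x_0$ with
$$\|u_k-\sigma_k(x_0,\dots,x_k)\|\le\rho\quad\text{for all }k.$$

For a set-valued controller, such as the tTLT controller, the margin means that each returned control set contains a cube of radius $\rho$.

### 2.3 Monitors

**Definition 2.4.** An *$(M,L)$-machine* consists of a set $Q$ with $|Q|\le M$, an element $q_0\in Q$, and maps $\delta_k:Q\times\mathbb R^n\to Q$ with $|\delta_k(q,\mathbb R^n)|\le L$ for all $k$ and $q$. We call $L$ its *branching*. Its *run* on a signal is given by $q_{k+1}=\delta_k(q_k,x_k)$. It is a *monitor* for $\varphi$ if there are $T$ and $Q_{\rm acc}\subseteq Q$ such that a signal satisfies $\varphi$ exactly when $q_{T+1}\in Q_{\rm acc}$.

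Every formula with $P$ predicates has a finite monitor with $L=2^P$, obtained by recording their truth values up to the horizon. For a Boolean combination of $N$ tasks, one flag per task gives $M=2^N$. If the predicates are affine, one may take $L=(P+1)^n$, since $P$ half-spaces have at most $\sum_{j\le n}\binom Pj$ membership patterns.

### 2.4 Problem formulation

**Problem 2.1.** Given (2) and $\rho$, determine for which $(M,L)$ every formula that has an $(M,L)$-monitor and is $\rho$-satisfiable with memory is robustly satisfiable.

The idea behind the answer (1) is as follows. The current state can retain about $r_a\Lambda$ bits that were written $a$ steps ago. These bits describe an old state of the monitor, and each further step into the past adds up to $\lambda=\log L$ bits of uncertainty about its present state. Going back to age $a\ge2$ is therefore useful only when $r_a\Lambda>\lambda$.

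## 3. Delay Lines in the State Space

List the columns of $E,B,AE,AB,A^2E,\dots$ in this order. The columns of $A^{a-1}E$ and $A^{a-1}B$ form *level* $a$. Call a column *kept* if it is not in the span of its predecessors. The kept columns form a basis of the span $\mathcal R$ of the list.

Multiplication by $A$ shifts the list by one level. Hence, if a column is not kept, neither is its shift. It follows that all kept columns have level at most $n$, and that those arising from $B_i$ are $B_i,\dots,A^{\ell_i-1}B_i$ for some $\ell_i\ge0$. With $I_a=\{i:\ell_i\ge a\}$, we have

$$r_a=|I_a|,\qquad r_1\ge r_2\ge\dots\ge r_n,\qquad \kappa\le n.$$

In particular, $\Gamma$ is $n$-Lipschitz in each argument.

For a kept column $v$, choose a row vector $f_v$ that gives the coefficient of $v$ in this basis of $\mathcal R$. It vanishes on all predecessors of $v$. Define

$$h_{i,a}=f_{A^{\ell_i-1}B_i}\,A^{\ell_i-a}\qquad(1\le a\le\ell_i).$$

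Let $H$ be the matrix with rows $h_{i,1}$, $i\in I_1$, and let $\mathcal E$ be the set of kept columns that arise from $E$.

**Lemma 3.1.**

1. $HE=0$, and $HB$ has full row rank.
2. For $1\le a<\ell_i$, one has $h_{i,a+1}A=h_{i,a}$, $h_{i,a+1}B=0$ and $h_{i,a+1}E=0$.
3. The functionals $h_{i,a}$ and $f_v$, $v\in\mathcal E$, form a system of linear coordinates on $\mathcal R$.

*Proof.* Shifting by $\ell_i-a$ levels shows that $h_{i,a}$ equals one on $A^{a-1}B_i$ and vanishes on its predecessors. This gives all the stated zeros. It also shows that the columns of $HB$ indexed by $I_1$ form a unitriangular matrix, and that the functionals in item 3 have a unitriangular matrix on the kept columns. The identity $h_{i,a+1}A=h_{i,a}$ holds by definition. ∎

Consequently, every trajectory satisfies

$$h_{i,a}x_{k+a}=h_{i,1}(Ax_k+Bu_k)+\sum_{j=1}^{a}h_{i,j}\,\xi_{k+j-1}\qquad(a\le\ell_i).\tag{3}$$

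Thus input $i$ feeds a delay line of length $\ell_i$ that only the noise can corrupt.

**Lemma 3.2.** Suppose $r_1\ge1$. There is a constant $C_0\ge1$ with the following property. If $S\ge1$ is an integer and $C_0S\varepsilon\le\rho$, there are maps
$$\mathrm{write}(x,v,s)\in v+[-\rho,\rho]^m\quad(s\in[S]^{I_1}),\qquad \mathrm{read}_{i,a}:\mathbb R^n\to[S],$$
such that, on every trajectory, $u_k=\mathrm{write}(x_k,v,s)$ implies $\mathrm{read}_{i,a}(x_{k+a})=s_i$ for all $a\le\ell_i$.

*Proof.* By Lemma 3.1, $HB[-1,1]^m\supseteq[0,\gamma]^{I_1}$ for a constant $\gamma>0$. Given $x,v,s$, we can therefore choose $u$ within $\rho$ of $v$ such that
$$h_{i,1}(Ax+Bu)\equiv\gamma\rho\,s_i/S\pmod{\gamma\rho}\qquad(i\in I_1).$$
This defines $\mathrm{write}$. The sum in (3) has absolute value at most $\beta\varepsilon$ for a constant $\beta$. With $C_0=\max\{1,3\beta/\gamma\}$, this is at most $\gamma\rho/(3S)$. Rounding $Sh_{i,a}x_{k+a}/(\gamma\rho)$ to the nearest integer recovers $s_i$ modulo $S$. ∎

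**Remark 3.1.** If $\mathcal R=\mathbb R^n$, then $\kappa$ is the largest codimension of a controlled invariant subspace containing $\operatorname{im}E$; compare the cover problem of Wonham and Morse (1972). Indeed, the common kernel of the $h_{i,a}$ is such a subspace. Conversely, an $(A+B\Phi)$-invariant subspace containing $\operatorname{im}E$ contains each $(A+B\Phi)^{a-1}E_t$, which differs from $A^{a-1}E_t$ by columns of lower level. It thus contains $|\mathcal E|=n-\kappa$ independent vectors.

## 4. Control Synthesis without Memory

### 4.1 Recovering the state of a machine

The policy will write a hash of the machine state at every step. The next lemma shows that the hashes still present in the delay lines confine that state to a short list. For an integer $D\ge1$, put

$$K_0=\lfloor\log(nD^\kappa)\rfloor+1,\qquad K(D)=6^nK_0.$$

A *window at time $k$* is an array $s=(s_{i,a})$ with entries in $[D]$, indexed by $i\in I_1$ and $1\le a\le\min\{\ell_i,k\}$.

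**Lemma 4.1.** Suppose $r_1\ge1$, and consider an $(M,L)$-machine with $\log M\le\Gamma(\log D,\log L)$. For $k\ge1$ there are maps $\chi_k:Q\to[D]^{I_1}$, and maps $\mathrm{List}_k$ from windows to subsets of $Q$ of size at most $K(D)$, such that every run satisfies

$$q_k\in\mathrm{List}_k(s)\qquad\text{when }\ s_{i,a}=\chi_{k-a+1}(q_{k-a+1})_i.\tag{4}$$

*Proof.* Let $\alpha$ be the largest $a\in\{2,\dots,n\}$ with $D^{r_a}>L$, and let $\alpha=1$ if there is none. For $a\le\alpha$, set
$$Z_a=\prod_{j<a}\frac{D^{r_j}}{L},\qquad t_a=6^{\alpha-a+1}K_0Z_a.$$
Since the $r_a$ are nonincreasing, $Z_a\ge1$, and the hypothesis reads $M\le Z_\alpha D^{r_\alpha}$.

*Step 1: Candidate sets.* For $Y\subseteq Q$ and $z\in[D]^{I_a}$, write
$$Y[k,z]=\{q\in Y:\chi_k(q)_i=z_i\text{ for all }i\in I_a\}.$$
We define families $\mathcal F_{k,a}$ for $1\le a\le\alpha$, starting from $\mathcal F_{0,a}=\{\{q_0\}\}$. For $k\ge1$, the family $\mathcal F_{k,a}$ consists of the sets $Y[k,z]$, $z\in[D]^{I_a}$, where

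- $Y=Q$, if $a=\alpha$;
- $Y=\delta_{k-1}(X,\mathbb R^n)$ for some $X\in\mathcal F_{k-1,a+1}$, if $a<\alpha$.

By induction, there are at most $D^{r_a+\dots+r_\alpha}\le D^\kappa$ pairs $(Y,z)$ for each $(k,a)$.

*Step 2: Choice of the hashes.* We choose $\chi_1,\chi_2,\dots$ successively so that each member of $\mathcal F_{k,a}$ has at most $t_a$ elements. This holds for $k=0$. Assume it for $k-1$. The sets $Y$ used at time $k$ are then fixed. They satisfy $|Y|D^{-r_a}\le t_a/6$, because
$$MD^{-r_\alpha}\le Z_\alpha\le t_\alpha/6,\qquad Lt_{a+1}D^{-r_a}=t_a/6.$$
Choose $\chi_k$ uniformly at random. Then $|Y[k,z]|$ is binomial with mean $|Y|D^{-r_a}$. A binomial variable with mean at most $t/6$ is at least $t$ with probability at most $2^{-t}$ (Mitzenmacher and Upfal, 2005, Theorem 4.4). The probability that some size bound fails is therefore at most $nD^\kappa2^{-K_0}<1$. Fix a choice for which none fails.

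*Step 3: The list.* Given a window $s$ at time $k$, let $z_a=(s_{i,a})_{i\in I_a}$. Start from $X_\alpha=Q[k-\alpha+1,z_\alpha]$ if $k\ge\alpha$, and from $X_{k+1}=\{q_0\}$ otherwise. For decreasing $a$, define
$$X_a=\delta_{k-a}(X_{a+1},\mathbb R^n)\,[k-a+1,z_a],$$
and set $\mathrm{List}_k(s)=X_1$. Since $X_a\in\mathcal F_{k-a+1,a}$, we have $|X_1|\le t_1\le K(D)$. For the window in (4), downward induction gives $q_{k-a+1}\in X_a$. ∎

### 4.2 The control policy

The writer knows the window that the reader will see at the next step. It can therefore compute the reader's list and also write the position of the correct entry. Fix an order on $Q$, let $S=DK(D)$, and identify $[S]$ with $[D]\times[K(D)]$.

**Algorithm 1** (*stateFeedback*)

**Input:** the time $k$ and the state $x$. A machine and output maps $\omega_k:Q\times\mathbb R^n\to U_\rho$ are fixed offline.
**Output:** $\nu_k(x)$.

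1. If $k=0$, set $q=q_0$ and go to line 4.
2. For $a\le\min\{\ell_i,k\}$, let $s_{i,a}$ be the first component of $\mathrm{read}_{i,a}(x)$. Let $j$ be the second component of $\mathrm{read}_{\min I_1,1}(x)$.
3. Let $q$ be the $j$th element of $\mathrm{List}_k(s)$.
4. Set $q'=\delta_k(q,x)$.
5. Form the next window: $s'_{i,1}=\chi_{k+1}(q')_i$, and $s'_{i,a+1}=s_{i,a}$ for $1\le a\le\min\{\ell_i-1,k\}$.
6. Let $j'$ be the position of $q'$ in $\mathrm{List}_{k+1}(s')$.
7. Return $\mathrm{write}\big(x,\omega_k(q,x),(s'_{i,1},j')_{i\in I_1}\big)$.

If line 3 or 6 is undefined, return $\omega_k(q_0,x)$. No variable is retained between calls, so this defines a control policy.

**Theorem 4.1.** Suppose $r_1\ge1$, $C_0DK(D)\varepsilon\le\rho$ and $\log M\le\Gamma(\log D,\log L)$. For every $(M,L)$-machine and all maps $\omega_k:Q\times\mathbb R^n\to U_\rho$, every trajectory generated by Algorithm 1 satisfies
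$$\|u_k-\omega_k(q_k,x_k)\|\le\rho\qquad\text{for all }k\ge0,$$
where $(q_k)$ is the run of the machine on that trajectory.

*Proof.* We show by induction that at time $k$ the algorithm finds $q=q_k$, and writes $\chi_{k+1}(q_{k+1})$ together with the position of $q_{k+1}$ in the list of (4) for time $k+1$.

For $k=0$, line 1 gives $q=q_0$. For $k\ge1$, the induction hypothesis and Lemma 3.2 show that line 2 recovers the window of (4) and the position of $q_k$. So again $q=q_k$. In both cases $q'=q_{k+1}$, and $s'$ is the window of (4) for time $k+1$. Line 6 is then well defined by Lemma 4.1, which completes the induction. The bound on $u_k$ follows from line 7. ∎

**Theorem 4.2.** There is a constant $C$ with the following property. Let $0<\varepsilon\le\rho$ and $\Lambda=\log(\rho/\varepsilon)$, and let $U$ and $x_0$ be arbitrary. Suppose that a bounded formula $\varphi$ has an $(M,L)$-monitor with

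$$\log M\le\Gamma(\Lambda,\log L)-C\log(2+\Lambda).\tag{5}$$

If $\varphi$ is $\rho$-satisfiable with memory from $x_0$, then it is robustly satisfiable from $x_0$.

*Proof. Step 1: The monitor is enough memory.* This is the usual backward induction. Let $V_T=\{(q,x):\delta_T(q,x)\in Q_{\rm acc}\}$. For $k<T$, let $V_k$ consist of the pairs $(q,x)$ for which some $v\in U_\rho$ satisfies
$$(\delta_k(q,x),\,Ax+Bu+w)\in V_{k+1}\quad\text{whenever }\|u-v\|\le\rho,\ w\in W.$$
If $(q_0,x_0)\notin V_0$, then against any maps $\sigma_k$ one can choose $u_k$ and $w_k$ so that $(q_k,x_k)\notin V_k$ up to time $T$. This contradicts Definition 2.3, so $(q_0,x_0)\in V_0$. Let $\omega_k$ select a witness $v$ on $V_k$ for $k<T$, and any element of $U_\rho$ otherwise. Then every trajectory from $x_0$ with $\|u_k-\omega_k(q_k,x_k)\|\le\rho$ satisfies $\varphi$.

*Step 2: Choice of $D$.* If $r_1=0$, then $\Gamma=0$ and (5) is impossible. Assume $r_1\ge1$. There is a constant $C'\ge1$ such that $C_0K(D)\le C'(2+\Lambda)$ for $1\le D\le2^\Lambda$. Put $z=2^\Lambda/(C'(2+\Lambda))$.

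If $z<1$, then $\Gamma(\Lambda,\log L)\le n\Lambda<n\log(C'(2+\Lambda))$, and (5) is impossible for large $C$. Otherwise take $D=\lfloor z\rfloor\ge z/2$. Then $C_0DK(D)\varepsilon\le\rho$, and for large $C$,
$$\Gamma(\log D,\log L)\ge\Gamma(\Lambda,\log L)-n\log\big(2C'(2+\Lambda)\big)\ge\log M.$$
Theorem 4.1, applied to the maps of Step 1, gives the required policy. ∎

**Remark 4.1.** Theorem 4.2 allows arbitrary nesting of temporal operators. It is an existence result. The policy is in general discontinuous, and no claim is made about the cost of computing it.

## 5. Specifications That Require Memory

The converse has to cover every policy, including those that store data in coordinates other than the $h_{i,a}$. We show that the disturbance can erase those other coordinates while it also drives the monitor.

### 5.1 A recall formula

Let $\Pi$ be the orthogonal projection whose kernel is the reachable subspace of $(A,B)$. Then $\Pi B=0$ and $\Pi A=\Pi A\Pi$. By pole placement and Lemma 3.1, there are matrices $\Phi_1,\Phi_2,\Phi_3$ such that

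- $(A+B\Phi_1)^n$ vanishes on $\ker\Pi$;
- $H(A+B\Phi_2)=0$;
- $(\Pi A+\Pi E\Phi_3)^n\,\Pi E=0$.

Call a trajectory from $x_0=0$, or a prefix of one, *quiet* if
$$\xi_k=0,\qquad d_k=\Phi_3\Pi x_k+d'_k,\qquad\|d'_k\|\le2\eta.$$
On such a trajectory, $\Pi x_k$ is a fixed linear function of the last $n$ values of $d'$, whatever the inputs are. We fix the constant $\eta\in(0,1]$ so small that quiet trajectories satisfy $\|\Pi x_k\|\le1$ and $\|d_k\|\le1$. They are then admissible, and their states lie in $\mathcal R$.

Choose row vectors $g,g'$ with $gE_1=g'B_1=1$. The formula has four parameters: integers $N\ge2$ and $p\ge1$, a period $\theta\in(0,\eta]$, and a map $\Delta:\{0,1\}^N\times\Sigma\to\{0,1\}^N$, where $\Sigma=\{0,1\}^p$. Its $p+4$ predicates are

$$\mu_j:\ \sin(2^j\pi\,gx/\theta)\ge0\quad(j\in[p]),\qquad \mu_{\rm ans}:\ g'x\ge0,$$
$$\mu_{\rm unc}:\ \|\Pi x\|\le1,\qquad\mu_{\rm box}:\ \|x\|\le R,\qquad\mu_{\rm head}:\ \|Hx\|\le R'\rho.$$

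Here $R'=1+\|HB\|+\|H\|$, and the constant $R$ is chosen in Lemma 5.1. If $r_1=0$, read $H$ as zero.

The *letter* $c(x)\in\Sigma$ is the vector of truth values of $\mu_1,\dots,\mu_p$. Away from dyadic points, these values are the complements of the first $p$ binary digits of the fractional part of $gx/\theta$. Therefore

$$\{c(x+\tau E_1):0\le\tau<\theta\}=\Sigma\qquad\text{for every }x.\tag{6}$$

Let $T_1=N+n$, $J=\lceil\log N\rceil$ and $T=T_1+J+1$. A trajectory determines *words*
$$y_N=(\mu_1(x_1),\dots,\mu_1(x_N)),\qquad y_k=\Delta(y_{k-1},c(x_k))\ \ (N<k<T_1),\qquad y_{T_1}=y_{T_1-1}.$$
It also determines a *query* $j\in[N]$, obtained from the values of $\mu_1$ at times $T_1+1,\dots,T-1$ by a fixed surjection $\{0,1\}^J\to[N]$.

Let $\psi$ state that $\mu_{\rm ans}(x_T)$ equals the $j$th bit of $y_{T_1}$. This is a Boolean combination of tasks $\mathsf F_{[k,k]}\mu$. The *recall formula* is

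$$\varphi=\mathsf F_{[0,T-1]}\neg\mu_{\rm unc}\ \vee\ \big(\mathsf G_{[0,T-1]}\mu_{\rm box}\wedge\mathsf G_{[N+1,T_1]}\mu_{\rm head}\wedge\psi\big).\tag{7}$$

Storing the word, the query bits and four flags gives a $(2^{N+J+4},2^{p+4})$-monitor for $\varphi$.

**Lemma 5.1.** There are constants $R$ and $R_U$ such that (7) is $\rho$-satisfiable with memory from $0$ for all $N,p,\theta,\Delta$, whenever $0\le\varepsilon\le\rho\le1$ and $U\supseteq[-R_U,R_U]^m$.

*Proof.* Once $\mu_{\rm unc}$ fails at a time $k\le T-1$, the formula is satisfied, and we use the nominal input zero. Until then, use the nominal input $\Phi_2x_k$ for $N\le k<T_1$, and $\Phi_1x_k$ at the other times $k\le T-2$.

Each such step gives $\|x_{k+1}\|=O(1+\|x_k\|)$. After $n$ consecutive uses of $\Phi_1$,
$$x_k=(A+B\Phi_1)^n\,\Pi x_{k-n}+O(1)=O(1).$$
Every $k\le T-1$ is at most $3n$ steps after time zero or after the end of such a sequence. Hence $\|x_k\|\le R$ for a constant $R$, as long as $\mu_{\rm unc}$ has held. For $N\le k<T_1$,
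$$\|Hx_{k+1}\|=\|HB(u_k-\Phi_2x_k)+H\xi_k\|\le R'\rho.$$

At time $T-1$ the controller knows the word and the query. The nominal input $\pm R''(1,0,\dots,0)^{\mathsf T}$ gives $g'x_T=\pm R''+O(1)$, so a large constant $R''$ enforces the correct answer. All these nominal inputs are bounded by a constant, which determines $R_U$. On histories that cannot occur, and after time $T-1$, use zero. ∎

### 5.2 Merging two histories

Let $C_1\ge1/\eta$ be a constant such that, for $x\in\mathcal R$, the norm $\|x\|$ is at most $C_1$ times the largest absolute value of the coordinates in Lemma 3.1(3). For $\varepsilon>0$, put $D_*=\lceil2R'C_1\rho/\varepsilon\rceil$.

**Lemma 5.2.** Let $0<\varepsilon\le\rho\le1$. There is a constant $C_2\ge2$ such that, for any $U$, formula (7) is not robustly satisfiable from $0$ in either of the following cases.

- **(A)** $\theta=\varepsilon/C_1$, $N\ge\Gamma(\log D_*,p)+C_2$, and
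$$|\Delta(Y,\Sigma)|\ge\tfrac18\min\{2^N,2^p|Y|\}\quad\text{for all }Y\subseteq\{0,1\}^N.\tag{8}$$
- **(B)** $\theta=\eta$, $p=1$, $\Delta(y,c)=y$, and $N\ge\kappa\log D_*+C_2$.

If $\kappa=0$, case (B) also holds for $\varepsilon=0$, with the condition $N\ge C_2$.

*Proof.* Suppose that a policy $\nu$ enforces (7). All trajectories below are generated by $\nu$. Every quiet prefix has a quiet continuation, and every quiet trajectory must satisfy the second disjunct of (7).

For $a=n,n-1,\dots,0$, we construct a family $\mathcal P_a$ of quiet prefixes that end at time $T_1-a$ and have pairwise distinct words $y_{T_1-a}$. By (6), every value of $y_N$ occurs on a quiet prefix, so we can take $|\mathcal P_n|=2^N$. Given $\mathcal P_a$ with $a\ge1$, put $k=T_1-a$ and perform Steps 1–3.

*Step 1: Select.* For each prefix, consider the vector
$$\big(h_{i,1}(Ax_k+B\nu_k(x_k))\big)_{i\in I_a}.$$
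By (3), on every quiet continuation it equals both $(h_{i,1}x_{k+1})_{i\in I_a}$ and $(h_{i,a}x_{T_1})_{i\in I_a}$. Since $\mu_{\rm head}$ holds at time $k+1$, it lies in $[-R'\rho,R'\rho]^{I_a}$. Divide this cube into $D_*^{r_a}$ cubes of side at most $\varepsilon/C_1$, and retain the prefixes in a most populated one. If $r_a=0$, retain all prefixes.

*Step 2: Round.* Let $v=A^{a-1}E_t$ be a column of $\mathcal E$ of level $a$. On every quiet continuation, $x_{T_1}-A^{a-1}x_{k+1}$ is a combination of columns of lower level. Hence
$$f_vx_{T_1}=f_vA^{a-1}x_{k+1}.$$
Changing entry $t$ of $d'_k$ changes this number by the same amount. It does not change the corresponding numbers for the other columns of $\mathcal E$ of level $a$. For each retained prefix, we can therefore choose $d'_k$ with entries in $[0,\eta)$ so that all these numbers lie in $\eta\mathbb Z$.

*Step 3: Extend.* In case (B), or if $a=1$, extend each retained prefix using this $d'_k$. The words do not change, so
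$$|\mathcal P_{a-1}|\ge|\mathcal P_a|\,D_*^{-r_a}.$$

In case (A) with $a\ge2$, extend each retained prefix once for every letter. By (6), this can be done by adding some $\tau\in[0,\theta)$ to the first entry of $d'_k$. The extensions are quiet because $\theta\le\eta$. Since $A^{a-1}E_1$ is the first column of its level, each number in Step 2 changes by $0$ or $\tau$. Keep one extension for each resulting word. By (8) and $|\mathcal P_a|\le2^N$,
$$|\mathcal P_{a-1}|\ge\tfrac18\,|\mathcal P_a|\min\{1,\,2^pD_*^{-r_a}\}.$$

*Step 4: Find two close endpoints.* Multiplying the estimates gives
$$|\mathcal P_0|\ge8^{-n}2^{N-\Gamma(\log D_*,p)}\ \text{ in case (A)},\qquad|\mathcal P_0|\ge2^ND_*^{-\kappa}\ \text{ in case (B)}.$$
In both cases $|\mathcal P_0|\ge2^{C_2-3n}$.

Over $\mathcal P_0$, each coordinate $h_{i,a}x_{T_1}$ varies by at most $\varepsilon/C_1$. Each coordinate $f_vx_{T_1}$, $v\in\mathcal E$, is a point of $\eta\mathbb Z$ plus a number in $[0,\varepsilon/C_1]$. As $\|x_{T_1}\|\le R$, only a constant number $C_3$ of tuples of such lattice points can occur. Take $C_2=3n+\log C_3+1$. Then two prefixes in $\mathcal P_0$ share their tuple, and their endpoints satisfy
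$$\|x_{T_1}-x'_{T_1}\|\le\varepsilon.$$

*Step 5: Merge.* In the second prefix, replace the last noise value by $\xi_{T_1-1}=x_{T_1}-x'_{T_1}$. This is admissible, and both prefixes now end at $x_{T_1}$. Their words do not depend on the state at time $T_1$, so they still differ in some position $j$.

Using (6), continue the first prefix quietly so that the query is $j$. Continue the second with the same values of $w_k$. Since $\nu$ sees only the time and the state, the two trajectories coincide from time $T_1$ on. Both satisfy $\mu_{\rm unc}$ throughout, because each of their states occurs on a quiet trajectory. Both must therefore satisfy $\psi$. But they give the same answer to the query $j$, which is a contradiction.

If $\kappa=0$ in case (B), Step 1 discards nothing and $D_*$ is never used. The two endpoints in Step 4 are then equal, so the argument also applies when $\varepsilon=0$. ∎

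It remains to find a map satisfying (8). We include the standard probabilistic argument.

**Lemma 5.3.** For all $N,p\ge1$, there is a map $\Delta$ satisfying (8).

*Proof.* Put $M=2^N$ and $L=2^p$. Let one letter act as the identity, and choose all other values of $\Delta$ independently and uniformly. If (8) fails for $Y$, then $Z=\Delta(Y,\Sigma)$ contains $Y$, and $z=|Z|$ satisfies $1\le z<M/8$ and $(L-1)|Y|\ge4z$.

For fixed $z$, there are at most $\binom Mz2^z\le(2eM/z)^z$ such pairs $Y\subseteq Z$. For each, $\Delta(Y,\Sigma)\subseteq Z$ has probability at most $(z/M)^{4z}$. The total failure probability is at most $\sum_{z\ge1}(2e/8^3)^z<1$. ∎

### 5.3 Matching bounds

**Theorem 5.1.** There is a constant $C$ with the following property. Let $0<\varepsilon\le\rho\le1$, $\Lambda=\log(\rho/\varepsilon)$ and $U\supseteq[-R_U,R_U]^m$. For every integer $\lambda\ge5$, there is a Boolean combination of tasks over $\lambda$ predicates that

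1. has an $(M,2^\lambda)$-monitor with $\log M\le\Gamma(\Lambda,\lambda)+C\log(2+\Lambda)$;
2. is $\rho$-satisfiable with memory from $0$;
3. is not robustly satisfiable from $0$.

*Proof.* Take (7) with $p=\lambda-4$, $\theta=\varepsilon/C_1$, $N=\lceil\Gamma(\log D_*,p)+C_2\rceil$, and $\Delta$ from Lemma 5.3. Items 2 and 3 follow from Lemmas 5.1 and 5.2(A). Since $\log D_*=\Lambda+O(1)$ and $\Gamma$ is Lipschitz,
$$N\le\Gamma(\Lambda,\lambda)+O(1)\le n\Lambda+O(1).$$
The monitor has $\log M=N+\lceil\log N\rceil+4$, which proves item 1. ∎

The formula in Theorem 5.1 can be long, and its predicates oscillate at the scale of the noise. The next result shows that neither feature is needed to reach the threshold $\kappa\Lambda$.

**Corollary 5.1.** There is a constant $C$ such that the following statements hold for $0<\varepsilon\le\rho\le1$ and $\Lambda=\log(\rho/\varepsilon)$.

1. Consider a Boolean combination of at most $\kappa\Lambda-C\log(2+\Lambda+P)$ distinct tasks over $P$ affine predicates. If it is $\rho$-satisfiable with memory from $x_0$, it is robustly satisfiable from $x_0$.
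2. If $U\supseteq[-R_U,R_U]^m$, this implication fails at $x_0=0$ for some Boolean combination of at most $\kappa\Lambda+C\log(2+\Lambda)$ distinct tasks over at most $C$ affine predicates.

*Proof.* For item 1, apply Theorem 4.2 to the flag monitor with $\log L=n\log(P+1)$, and use $\Gamma(\Lambda,\lambda)\ge\kappa\Lambda-n\lambda$.

For item 2, apply Lemmas 5.1 and 5.2(B) with the least admissible $N$. Formula (7) then involves $N+J+4$ distinct tasks. Each norm predicate is a conjunction of at most $2n$ affine predicates. On the box $\|x\|\le R$, the predicate $\mu_1$ agrees with a union of constantly many closed slabs, since $\theta=\eta$. Replacing $\mu_1$ by that union gives an equivalent formula, because $\psi$ is conjoined with $\mathsf G_{[0,T-1]}\mu_{\rm box}$. ∎

**Corollary 5.2.** Let $\varepsilon=0$.

1. If $\operatorname{im}B\not\subseteq\operatorname{im}E$, every bounded formula that is $\rho$-satisfiable with memory from $x_0$ for some $\rho>0$ is robustly satisfiable from $x_0$.
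2. If $\operatorname{im}B\subseteq\operatorname{im}E$ and $U\supseteq[-R_U,R_U]^m$, some Boolean combination of tasks over affine predicates is $1$-satisfiable with memory from $0$ but not robustly satisfiable from $0$.

*Proof.* In the first case $r_1\ge1$. Take any finite monitor and any integer $D\ge M$. Apply Theorem 4.1 to the maps $\omega_k$ from Step 1 of the proof of Theorem 4.2; that step does not use $\varepsilon>0$. In the second case $r_1=0$, so $\kappa=0$. Apply Lemmas 5.1 and 5.2(B), and replace the predicates as in Corollary 5.1. ∎

## 6. Case Studies

### 6.1 Single integrator

Consider $x_{k+1}=x_k+u_k+w_k$ with $|u_k|\le1$, $|w_k|\le0.1$ and $x_0=0$. This is the scalar version of the integrator example of Yu et al. (2021). Here $\kappa=0$, and already one bit cannot be stored. Let
$$\varphi=\mathsf G_{[1,2]}(|x|\le0.15)\wedge\big(\mathsf F_{[1,1]}(x\ge0)\leftrightarrow\mathsf F_{[3,3]}(x\ge0)\big).$$
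The nominal inputs $0$, $-x_1$ and $\pm0.5$, with the last sign determined by $x_1$, enforce $\varphi$ with margin $0.05$.

Any policy enforcing the first conjunct must keep $|x_k+u_k|\le0.05$ for $k=0,1$. The disturbance can then produce both $(x_1,x_2)=(0.05,0)$ and $(x_1,x_2)=(-0.05,0)$. These histories require opposite signs of $x_3$ but receive the same input at time 2. Hence $\varphi$ is not robustly satisfiable.

### 6.2 Overtaking model

The overtaking model in Yu et al. (2021) has state $(p^x,p^y,v^x)$ and, for a sampling period $\tau>0$,
$$A=\begin{bmatrix}1&0&\tau\\0&1&0\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\\tau&0\\0&\tau\end{bmatrix}.$$
Its capacity depends on where the disturbance enters.

| Disturbed coordinates | $(r_1,r_2,r_3)$ | $\Gamma(\Lambda,\lambda)$ |
|---|---|---|
| $p^x$ | $(2,0,0)$ | $2\Lambda$ |
| $p^y$ | $(1,1,0)$ | $\Lambda+\max\{0,\Lambda-\lambda\}$ |
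| $v^x$ | $(1,0,0)$ | $\Lambda$ |
| all three | $(0,0,0)$ | $0$ |

In the first two rows $\kappa=2$, so halving the noise accommodates asymptotically two more affine tasks. In the second row, however, half of the storage is reached only through a delay, and it is lost for monitors that branch quickly. The last row corresponds to the full-dimensional disturbance set of the original example.

## 7. Conclusion

For uncertain linear systems and bounded STL formulas with an input margin, the state of the system can replace $\Gamma(\Lambda,\lambda)$ bits of monitor state, up to an error of order $\log(2+\Lambda)$. For large enough input sets and $\lambda\ge5$, no state feedback does better in the worst case. Beyond this threshold, a formula can fail to be robustly satisfiable in the sense of Definition 2.2 even though an online controller with memory enforces it. Removing the logarithmic error term and extending the formula to nonlinear systems remain open.
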